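# Injected Virtual Performance from Retained Sample Paths: Minimax Rates for Time-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** "Injected" virtual performance is what a customer would experience if inserted into a system at time $\tau_0$; "conditional" virtual performance is what a natural arrival at $\tau_0$ experiences. Retained sample paths contain no injected customers, so the second has served as a proxy for the first. We determine how accurately each mean can be estimated, at an interior point of a fixed horizon, from the arrival times and outputs of $n$ replications. The system is unknown and is assumed only to be time invariant, with outputs of bounded conditional second moment. The arrival process is exogenous, nonstationary, and unknown within a smooth finite-memory class in which short interarrival times $y$ have density of order $y^{r-1}$, for a known $r\ge1$. The minimax root mean squared error for injected performance is of order $n^{-1/2}$ if $r<2$, $(\log n/n)^{1/2}$ if $r=2$, and $n^{-1/r}$ if $r>2$. For conditional performance it is of order $n^{-1/3}$, which $k$ nearest neighbors attains. Thus the injected question is strictly easier than its proxy when $r<3$. For $r<2$ we also prove a central limit theorem with a consistent variance estimator. If arrivals are known to be Poisson, the two measures coincide, and the rate $n^{-1/2}$ is attainable when the log arrival rate has Hölder exponent above $1/2$ but not below.

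**Keywords:** Simulation, Statistical Analysis • Virtual Performance • Queues: Nonstationary • Minimax Estimation

## 1. Introduction

Simulation analytics retains sample paths so that new questions can be answered without running the simulation again (Nelson 2016). Virtual performance is a leading example. Lin et al. (2018) distinguish three meanings of the virtual waiting time at $\tau_0$. It may refer to a customer who is *injected* into the nominal arrival stream, to a *phantom* who observes the system without joining it, or to a nominal customer, *conditional* on one arriving at $\tau_0$. They estimate the conditional mean by averaging the outputs of the $k$ arrivals nearest to $\tau_0$, the $k$nn estimator.

The question that motivated this work belongs to a traveler who plans to reach the airport at 7:30 a.m. (Smith and Nelson 2015). As Lin et al. (2018) point out, that question is about injected performance, and the conditional answer can mislead. The substitution nevertheless looks unavoidable, because the data contain many natural arrivals near 7:30 and no injected ones.

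We show that for time-invariant systems the substitution is unnecessary, and that it can replace an easier statistical problem with a harder one. We use only the data that $k$nn and its cross-validation use: arrival times and outputs, grouped by replication. The system is a black box whose outputs have bounded conditional second moment. The exogenous arrival law is unknown within a smooth finite-memory class, defined in Section 3, and a known exponent $r$ describes how rarely two arrivals occur close together. Table 1 gives the minimax root mean squared error (RMSE) over this model.

**Table 1.** Order of the Minimax RMSE from $n$ Replications (Theorems 1, 2, and 4)

| Arrival class | The class includes | Injected | Conditional |
|---|---|---|---|
| $1\le r<2$ | hyperexponential $H_2(t)$ | $n^{-1/2}$ | $n^{-1/3}$ |
| $r=2$ | Erlang $E_2(t)$ | $(\log n/n)^{1/2}$ | $n^{-1/3}$ |
| $r>2$ | Erlang $E_r(t)$, for integer $r$ | $n^{-1/r}$ | $n^{-1/3}$ |

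In the first row, retained paths deliver the same rate as new replications in which the customer really is injected. No finite amount of smoothness in the arrival law gives conditional performance that rate. The comparison reverses only for very regular arrivals, $r>3$.

The idea is that a time-invariant system cannot tell a customer injected at $\tau_0$ from a natural customer who arrives slightly later in a correspondingly shifted stream. Natural customers therefore carry information about the injected one with no smoothing bias, once they are properly weighted. The weights depend on the unknown arrival law, but they all lie in one Hilbert space, and that suffices.

Section 2 discusses the obstacles and earlier work. Section 3 defines the model and the estimator. Section 4 proves matching upper and lower bounds, and Section 5 provides confidence intervals. Section 6 treats conditional performance, Section 7 specializes to Poisson arrivals, and Section 8 concludes.

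## 2. Issues in Estimating Injected Performance

In a single-server, first-in, first-out queue, the injected waiting time is the workload, which can be read from a full trace. With overtaking or processor sharing, the customer's experience depends on interactions that did not take place in the retained run. For Poisson arrivals, injected and conditional performance agree, a fact related to the property that Poisson arrivals see time averages (Wolff 1982). Even then, $k$nn smooths over time and incurs bias. Lin and Nelson (2017) extend virtual statistics to variances and derivatives of conditional performance. Amaranath et al. (2026) answer interventional queries about a $G/M/1$ queue by fitting a causal metamodel. We know of no earlier minimax analysis of injected performance.

Adding a point to a point process is related to conditioning on a point by the Georgii–Nguyen–Zessin formula (Nguyen and Zessin 1979). Reweighting stored output by a likelihood ratio is also an established practice (Feng and Staum 2015). Three obstacles remain:

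1. No natural arrival occurs exactly at $\tau_0$.
2. The likelihood ratio is unknown, and the mean output is an arbitrary function of a random number of arrival times.
3. An injected customer may land closer to its neighbors than natural customers tend to.

We remove the first obstacle by shifting entire streams. This turns the second into a problem of estimating a mean under covariate shift. For that problem, Hirshberg and Wager (2021) obtain the rate $n^{-1/2}$ when the error of the fitted response surface lies in a Donsker class, which we cannot assume. Adil and Błasiok (2025) instead place the log density ratio in a reproducing kernel Hilbert space (RKHS), and under moment conditions they reach accuracy $\varepsilon$ with $O(\varepsilon^{-8})$ independent observations.

Our estimator combines several known devices. Kim et al. (2022) observe that a predictor gives correct target means if its residuals are uncorrelated with every candidate weight. Vovk (2007) and Dwork et al. (2024) show that online algorithms can achieve this over an RKHS. We use a clipped Widrow–Hoff update (see Cesa-Bianchi et al. 1996), the pilot weights of Kanamori et al. (2012), and the augmented form of Robins et al. (1994). Section 4 proves what we need for replications with dependent customers and unbounded weights.

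The third obstacle is a form of weak overlap, which is known to slow convergence (Khan and Tamer 2010, Mou et al. 2023). It accounts for the dependence on $r$ in Table 1.

## 3. Problem and Method

Fix $T>0$ and $\tau_0\in(0,T)$. A *stream* is a finite set $\xi=\{t_1<\dots<t_M\}\subset\mathbb R$, and $|\xi|=M$. Let $d\xi$ denote Lebesgue measure on ordered $M$-tuples, summed over $M\ge0$. A *customer* is a pair $x=(\xi,t)$ with $t\in\xi$. Writing $\zeta\cup t$ for $\zeta\cup\{t\}$, we have
$$\int\sum_{t\in\xi}\phi(\xi,t)\,d\xi=\iint\phi(\zeta\cup t,t)\,d\zeta\,dt. \tag{1}$$

**The system.** A system assigns to every stream $\xi\subset(0,T)$ a joint law for the outputs $Y(t)$, $t\in\xi$. Let $g(\xi,t)=\mathrm E[Y(t)\mid\xi]$. The class $\mathcal S$ consists of all systems such that
$$\mathrm E[Y(t)^2\mid\xi]\le1,\qquad g(\xi+s,t+s)=g(\xi,t)\quad\text{whenever }\xi,\ \xi+s\subset(0,T). \tag{2}$$
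The second condition is *time invariance*. It holds for any network that is dormant until its first arrival, whose rules and service laws do not refer to the clock, and that runs until all customers leave. The first condition covers indicators and, after rescaling, waiting times in finite-capacity queues with exponential service. Outputs within a replication may be arbitrarily dependent, and $g$ need only be measurable.

**The arrivals.** Fix a real $r\ge1$, an integer $d\ge2$, and $L>0$. Set $t_l=0$ for $l\le0$ and $\mathbf t_l=(t_{l-d+1},\dots,t_l)$. The class $\mathcal A$ consists of the probability densities that vanish unless $\xi\subset(0,T)$ and there have the form
$$f(\xi)\propto f_0(\xi)e^{H(\xi)},\qquad f_0(\xi)=\prod_{l=1}^M(t_l-t_{l-1})^{r-1},\qquad H(\xi)=\sum_{l=1}^M\theta_1(\mathbf t_l)+\theta_2(\mathbf t_M). \tag{3}$$
The unknown functions $\theta_1,\theta_2$ are continuous on $[0,T]^d$. They are bounded by $L$, as are all their mixed weak derivatives of order at most one in each variable.

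**Remark 1.** Suppose that, after an arrival at $t$, the next arrival has density $p(t,t')$. Then (3) holds with $d=2$, $e^{\theta_1(t,t')}=p(t,t')/(t'-t)^{r-1}$, and $e^{\theta_2}$ equal to the probability of no further arrival before $T$. For large enough $L$, this covers $H_2(t)$ arrivals with positive Lipschitz rates, for which $r=1$. It also covers $E_r(t)$ arrivals whose rate is positive with a bounded second derivative. Larger $d$ permits correlated interarrival times.

The letters $c$ and $C$ denote positive constants that depend only on $(r,d,L,T,\tau_0)$ and may change from line to line. The normalizing constant in (3) is bounded above and below. Hence, for $\xi\subset(0,T)$,
$$c^{M+1}f_0(\xi)\le f(\xi)\le C^{M+1}f_0(\xi). \tag{4}$$
In particular, for any fixed $C_1$, both $C_1^{|\zeta|}f(\zeta)$ and $C_1^{|\zeta|}f(\zeta\cup t)$ are at most a constant times the density of a homogeneous Poisson process on $(0,T)$. We call this *Poisson domination*.

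**The targets.** Mean injected and conditional performance are
$$u(\tau)=\int g(\zeta\cup\tau,\tau)f(\zeta)\,d\zeta,\qquad v(\tau)=\frac{1}{\lambda(\tau)}\int g(\zeta\cup\tau,\tau)f(\zeta\cup\tau)\,d\zeta,$$
where $\lambda(\tau)=\int f(\zeta\cup\tau)\,d\zeta$ is the arrival intensity. The function $v$ is the one studied by Lin et al. (2018). We observe $n\ge2$ independent replications. Replication $j$ has stream $\xi_j$, customers $x_{ij}=(\xi_j,t_{ij})$, and outputs $Y_{ij}$. Define
$$\rho_n=\begin{cases}n^{-1/2},&r<2,\\ (\log n/n)^{1/2},&r=2,\\ n^{-1/r},&r>2,\end{cases}\qquad\qquad \delta=\begin{cases}0,&r<2,\\ n^{-1/r},&r\ge2.\end{cases}$$

**Virtual customers.** Every customer can be written in exactly one way as
$$x(\zeta,s)=\big((\zeta\cup\tau_0)+s,\ \tau_0+s\big),\qquad\tau_0\notin\zeta,$$
that is, as an injection into a background stream $\zeta$ followed by a shift $s$. For $\zeta\subset(0,T)$, let $z_-$ and $z_+$ be the first and last points of $\zeta\cup\tau_0$, and let $D$ be the distance from $\tau_0$ to $\zeta\cup\{0\}$. The permitted shifts are
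$$I(\zeta)=\big(-\min\{h,z_-/2\},\ \min\{h,T-z_+\}\big),\qquad h=(|\zeta|+1)^{-2}.$$
Let $\mathcal X$ be the set of customers $x(\zeta,s)$ with $\zeta\subset(0,T)$, $s\in I(\zeta)$, and $D>\delta$. For such a customer, with stream $\xi=(\zeta\cup\tau_0)+s$, put
$$a(x)=\frac{f_0(\zeta)}{|I(\zeta)|\,f_0(\xi)}.$$
Functions on $\mathcal X$, including $a$, are extended by zero to all other customers. For each replication, draw $s_j$ uniformly from $I(\xi_j)$ and form the *virtual customer* $x_j^*=x(\xi_j,s_j)$. This is only a list of arrival times, and it is never simulated.

**A kernel on customers.** Let $\kappa(\mathbf t,\mathbf t')=\exp(-\|\mathbf t-\mathbf t'\|_1)$ on $[0,T]^d$, and write $\kappa_{\mathbf t}=\kappa(\mathbf t,\cdot)$. Up to equivalence of norms, its RKHS $\mathcal G$ is the $d$-fold tensor product of the first-order Sobolev space on $[0,T]$ (Berlinet and Thomas-Agnan 2004). Hence $\theta=(\theta_1,\theta_2)$ has norm at most $C$ in $\mathcal G\oplus\mathcal G$, and
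$$H(\xi)=\langle\theta,\Psi(\xi)\rangle,\qquad\Psi(\xi)=\Big(\sum_{l=1}^M\kappa_{\mathbf t_l},\ \kappa_{\mathbf t_M}\Big).$$
For $x,x'\in\mathcal X$, define
$$\Phi(x)=\Psi(\zeta)-\Psi(\xi),\qquad K(x,x')=\exp\langle\Phi(x),\Phi(x')\rangle .$$
Let $\mathcal H$ be the RKHS of $K$. Write $K_x=K(x,\cdot)$, with $K_x=0$ for $x\notin\mathcal X$. The feature map $\bigoplus_{p\ge0}\Phi(x)^{\otimes p}/\sqrt{p!}$ shows that $\mathcal H$ is separable and contains $e^{\langle\vartheta,\Phi\rangle}$, with norm at most $e^{\|\vartheta\|^2/2}$, for every $\vartheta\in\mathcal G\oplus\mathcal G$.

In Algorithm 1, $a_{ij}=a(x_{ij})$, and $K_x\otimes K_x$ is the operator $\phi\mapsto\phi(x)K_x$.

**Algorithm 1** (Injected Virtual Statistic)

1. Set $N=\lfloor n/2\rfloor$. From the *pilot* replications $j=N+1,\dots,2N$, compute
$$\hat\Sigma=\frac1N\sum_{j}\sum_i a_{ij}K_{x_{ij}}\otimes K_{x_{ij}},\qquad\hat b=\frac1N\sum_jK_{x_j^*}.$$
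2. Set $\hat\omega=(\hat\Sigma+\rho_n)^{-1}\hat b$, $A=\rho_n(\hat\Sigma+\rho_n)^{-1}$, and $S_0=0\in\mathcal H$.
3. **For** $j=1,\dots,N$, **do**
   - Let $g_j$ be $S_{j-1}$ clipped to $[-1,1]$, and let $e_{ij}=Y_{ij}-g_j(x_{ij})$.
   - Set $Z_j=g_j(x_j^*)+\sum_ia_{ij}\hat\omega(x_{ij})e_{ij}$.
   - Set $S_j=S_{j-1}+\sum_ia_{ij}e_{ij}AK_{x_{ij}}$.
4. Return $\hat u=N^{-1}\sum_jZ_j$ and $\hat\sigma^2=N^{-1}\sum_j(Z_j-\hat u)^2$.

The functions $\hat\omega$ and $S_j$ lie in the span of the $K_x$ over observed and virtual customers. The algorithm therefore needs a number of arithmetic operations and kernel evaluations that is polynomial in the number of customers. It uses $r$ and $d$, but not $L$.

## 4. Properties of the Injected Estimator

We drop the index $j$ for a generic replication and define
$$\omega=e^{\langle\theta,\Phi\rangle},\qquad F=\sum_ia(x_i),\qquad\mu(B)=\mathrm E\sum_ia(x_i)1\{x_i\in B\},\qquad u_\delta=\int g\omega\,d\mu .$$
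The first lemma shows that natural customers, weighted by $a\omega$, reproduce the virtual one.

**Lemma 1.** *For every $f\in\mathcal A$ and every system in $\mathcal S$, the following hold.*

(a) *$\|\Phi\|\le C$ on $\mathcal X$. Hence $K(x,x)\le C$ and $c\le\omega\le C$ on $\mathcal X$. Also, $\|\omega\|_{\mathcal H}\le C$.*

(b) *$\mathrm E\,\phi(x^*)=\int\phi\omega\,d\mu$ for every bounded or nonnegative $\phi$ on $\mathcal X$.*

(c) *$|u_\delta-u(\tau_0)|\le C\delta\le C\rho_n$ and $\mathrm E(1+F)^2\le Cn\rho_n^2$.*

**Proof.** (a) Each $\kappa_{\mathbf t}$ has norm one. Inserting $\tau_0$ into $\zeta$ creates at most $d$ tuples, destroys at most $d-1$, and may change the terminal tuple. Thus $\|\Psi(\zeta)-\Psi(\zeta\cup\tau_0)\|\le2d+1$. A shift by $s$ moves each of the $|\zeta|+2$ terms of $\Psi(\zeta\cup\tau_0)$ by at most $\sqrt{2d|s|}$. Because $|s|\le h$, the total movement is at most $2\sqrt{2d}$. The other claims follow from $\|\theta\|\le C$.

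(b) By (1) and the shift invariance of $d\zeta$,
$$\int\phi\omega\,d\mu=\iint(a\omega\phi)(x(\zeta,s))\,f\big((\zeta\cup\tau_0)+s\big)\,d\zeta\,ds .$$
On $\mathcal X$, both $\zeta$ and $\xi$ lie in $(0,T)$, and (3) gives $a(x)\omega(x)f(\xi)=f(\zeta)/|I(\zeta)|$. This is the density of the pair $(\zeta,s)$ that defines $x^*$.

(c) Let $\zeta$ have density $f$. By (b) and time invariance,
$$u_\delta=\mathrm E[g(\zeta\cup\tau_0,\tau_0)1\{D>\delta\}].$$
Because $|g|\le1$, Poisson domination gives $|u_\delta-u(\tau_0)|\le\Pr\{D\le\delta\}\le C\delta$.

Next, the Cauchy–Schwarz inequality, (a), and (b) give
$$\mathrm EF^2\le\mathrm E\Big[M\sum_ia(x_i)^2\Big]\le C\,\mathrm E[(|\zeta|+1)a(x^*)]. \tag{5}$$
A shift changes only the first factor of $f_0$, and $s>-z_-/2$, so $f_0(\zeta\cup\tau_0)/f_0(\xi)\le2^{r-1}$. An insertion either splits a gap into two gaps of length at least $D$ or appends one such gap, so $f_0(\zeta)/f_0(\zeta\cup\tau_0)\le(2/D)^{r-1}$. Finally,
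$$\frac1{|I(\zeta)|}\le\frac1h+\frac2{z_-+T-z_+}. \tag{6}$$
Poisson domination absorbs all polynomial factors in $|\zeta|$. Therefore
$$\mathrm EF^2\le C\,\tilde{\mathrm E}\Big[D^{1-r}1\{D>\delta\}\Big(1+\frac1{z_-+T-z_+}\Big)\Big],$$
where $\tilde{\mathrm E}$ refers to a homogeneous Poisson process.

Let $c_0=\min\{\tau_0,T-\tau_0\}/2$. After truncation at $c_0$, the variables $D$, $z_-$, and $T-z_+$ depend on disjoint intervals and so are independent. Each has a bounded density on $(0,c_0)$ and an atom at $c_0$. Because $1/(y+y')$ is integrable near the origin of the positive quadrant,
$$\mathrm EF^2\le C\Big(1+\int_\delta^1y^{1-r}dy\Big)\le Cn\rho_n^2.\qquad\square$$

We next analyze the recursion in Algorithm 1. Let $\mathrm E'$ denote expectation given the pilot replications and their virtual customers. Define $\langle\phi,\psi\rangle_A=\langle\phi,A^{-1}\psi\rangle_{\mathcal H}$. Because $A$ is positive with norm at most one,
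$$\langle\phi,AK_x\rangle_A=\phi(x),\qquad K_A(x):=\|AK_x\|_A^2=\langle K_x,AK_x\rangle_{\mathcal H}\le C. \tag{7}$$
Put
$$\nu(B)=\mathrm E\Big[F\sum_ia(x_i)1\{x_i\in B\}\Big],\qquad\gamma=\int K_A\,d\nu\le C\,\mathrm EF^2 .$$
Lemma 1 gives $\mu(\mathcal X)\le C$. Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$, and let $\bar g$ be the conditional expectation of $g$ given $\Phi$ under $\mu$, so that $|\bar g|\le1$.

**Lemma 2.** *Under the conditions of Lemma 1, $\mathrm E\|\hat\omega-\omega\|_A^2\le C$. Moreover, for every $\phi\in\mathcal H$,*
$$\mathrm E'\|S_N-\phi\|_A^2+\sum_{j=1}^N\mathrm E'\|g_j-\bar g\|_\mu^2\le\|\phi\|_A^2+N\|\bar g-\phi\|_\mu^2+4N\gamma. \tag{8}$$

**Proof.** Let $R=\hat b-\hat\Sigma\omega$. It is the average of $N$ independent copies of $K_{x^*}-\sum_ia(x_i)\omega(x_i)K_{x_i}$. By Lemma 1, this vector has mean zero and norm at most $C(1+F)$. Hence $\mathrm E\|R\|_{\mathcal H}^2\le C\rho_n^2$. Because $\hat\omega-\omega=A(R/\rho_n-\omega)$, we have $\|\hat\omega-\omega\|_A\le\|R/\rho_n-\omega\|_{\mathcal H}$, which proves the first claim.

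For the second claim, (7) and the Cauchy–Schwarz inequality give
$$\|S_j-\phi\|_A^2\le\|S_{j-1}-\phi\|_A^2+2\sum_ia_{ij}e_{ij}(S_{j-1}-\phi)(x_{ij})+F_j\sum_ia_{ij}e_{ij}^2K_A(x_{ij}).$$
Condition on the pilot and on replications $1,\dots,j-1$. By (2), the last term has mean at most $4\gamma$. Every element of $\mathcal H$ is a function of $\Phi$, so the middle term has mean
$$2\int(\bar g-g_j)(S_{j-1}-\phi)\,d\mu .$$
Because $|\bar g|\le1$, the clipped value $g_j$ lies between $\bar g$ and $S_{j-1}$. Thus $(\bar g-g_j)(S_{j-1}-\bar g)\le-(\bar g-g_j)^2$. Also, $2(\bar g-g_j)(\bar g-\phi)\le(\bar g-g_j)^2+(\bar g-\phi)^2$. The middle term therefore has mean at most $\|\bar g-\phi\|_\mu^2-\|\bar g-g_j\|_\mu^2$. Summing over $j$ gives (8). □

**Theorem 1.** *For every $n\ge2$, every $f\in\mathcal A$, and every system in $\mathcal S$,*
$$\mathrm E[\hat u-u(\tau_0)]^2\le C\rho_n^2 .$$

**Proof.** Let $Z_j^\circ$ be $Z_j$ with $\omega$ in place of $\hat\omega$. By (7) and the recursion for $S_j$,
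$$N(\hat u-u_\delta)=\sum_{j=1}^N(Z_j^\circ-u_\delta)+\langle\hat\omega-\omega,S_N\rangle_A. \tag{9}$$
Given the pilot and the earlier replications, Lemma 1(b) shows that $Z_j^\circ$ has mean
$$\int g_j\omega\,d\mu+\int(g-g_j)\omega\,d\mu=u_\delta .$$
Its second moment is at most $C\,\mathrm E(1+F)^2$. The sum in (9) is therefore a martingale with second moment at most $CNn\rho_n^2$.

Taking $\phi=0$ in (8) gives $\mathrm E'\|S_N\|_A^2\le CNn\rho_n^2$ for every value of the pilot. Hence the last term in (9) has second moment at most
$$\mathrm E\big[\|\hat\omega-\omega\|_A^2\,\mathrm E'\|S_N\|_A^2\big]\le CNn\rho_n^2 .$$
Divide by $N^2$ and apply Lemma 1(c). □

Our lower bounds use Le Cam's method in the following form (Tsybakov 2009, chapter 2). Consider two laws $P,P'$ of the data. Each is a member of the model or a mixture of members that share one value of the target, and the two values differ by $\Delta$. Suppose the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$, which never exceeds the Kullback–Leibler divergence, is at most $1/4$. Then every estimator, randomized or not, has RMSE at least $\Delta/4$ under some member of the model.

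**Theorem 2.** *Fix any $f\in\mathcal A$, which the estimator may know. For every $n\ge2$ and every estimator $\tilde u$, some system in $\mathcal S$ has $\mathrm E[\tilde u-u(\tau_0)]^2\ge c\rho_n^2$.*

**Proof.** Let $\epsilon=1/(n\rho_n)$ and $\chi(y)=\min\{1,\epsilon y^{1-r}\}$. The integral $\int_0^T\chi$ is of order $\epsilon$ if $r<2$, of order $\epsilon\log(1/\epsilon)$ if $r=2$, and of order $\epsilon^{1/(r-1)}$ if $r>2$. In every case it lies between $c\rho_n$ and $C\rho_n$.

Consider two systems whose outputs are independent signs given the stream. In the first, all means are zero, so $u(\tau_0)=0$. In the second, the first customer has mean zero and customer $i\ge2$ has mean $c_1\chi(t_i-t_{i-1})$, where $c_1\le1$. Both systems satisfy (2).

For the second system, keep only the backgrounds $\zeta=\{z\}$ with $\tau_0/2<z<\tau_0$. By (4) and because $\chi$ is nonincreasing,
$$u(\tau_0)\ge c\,c_1\int_0^{\tau_0/2}\chi\ge c\,c_1\rho_n .$$
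Also by (4), the expected number of interarrival gaps with length in $dy$ is at most $Cy^{r-1}dy$. A sign with mean $b$ has divergence at most $b^2$ from a fair sign. The divergence between the two laws of the data is therefore at most
$$Cc_1^2n\int_0^T\chi(y)^2y^{r-1}dy\le Cc_1^2n\epsilon\int_0^T\chi\le Cc_1^2 .$$
Choose $c_1$ small enough that this is at most $1/4$. □

Together, Theorems 1 and 2 show that ignorance of the arrival law costs only a constant factor in the worst-case error.

## 5. Error Measurement for the Injected Estimator

A variance estimator yields a valid confidence interval only if the bias is negligible. For $r<2$ the bias of $\hat u$ is negligible, with no smoothness assumption on the system.

**Theorem 3.** *Let $r<2$, and fix $f\in\mathcal A$ and a system in $\mathcal S$. Put*
$$Z^\dagger=\bar g(x^*)+\sum_ia(x_i)\omega(x_i)[Y_i-\bar g(x_i)],\qquad\sigma^2=\mathrm{Var}(Z^\dagger).$$
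*Then $\sigma^2<\infty$, $\sqrt N[\hat u-u(\tau_0)]\Rightarrow\mathrm N(0,\sigma^2)$, and $\hat\sigma^2\to\sigma^2$ in probability. If $\sigma^2>0$, the usual normal confidence interval with standard error $\hat\sigma/\sqrt N$ has asymptotically exact coverage.*

**Proof.** Here $\delta=0$. Thus $u_\delta=u(\tau_0)$, and $\mathcal H$, $\mu$, and $\nu$ do not depend on $n$. Because $\mathrm EF^2<\infty$, the variance $\sigma^2$ is finite, and $\nu$ is a finite measure that is absolutely continuous with respect to $\mu$.

We first show that $\mathrm E\gamma\to0$. Let $\Sigma=\int K_x\otimes K_x\,d\mu$. For $\psi\in\mathcal H$, the law of large numbers gives
$$\|A\Sigma\psi\|_{\mathcal H}\le\rho_n\|\psi\|_{\mathcal H}+\|(\Sigma-\hat\Sigma)\psi\|_{\mathcal H}\to0$$
in probability. Because $\|A\|\le1$, it follows that $A\phi\to0$ in probability for every $\phi$ in the closure of the range of $\Sigma$, which is $(\ker\Sigma)^\perp$. Each function in the separable space $\ker\Sigma$ vanishes $\mu$-almost everywhere, so $K_x\in(\ker\Sigma)^\perp$ for $\mu$-almost every $x$. For such $x$, $K_A(x)\to0$ in probability. Bounded convergence gives $\mathrm E\gamma\to0$.

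The bounded functions $e^{\langle\vartheta,\Phi\rangle}$ include the constant one, are closed under multiplication, and generate the same $\sigma$-field as $\Phi$. By the monotone class theorem, some $\phi\in\mathcal H$ makes $\|\bar g-\phi\|_\mu$ as small as we wish. For fixed $\phi$,
$$\mathrm E\|\phi\|_A^2=\|\phi\|_{\mathcal H}^2+\|\phi\|_\mu^2/\rho_n=o(N).$$
Therefore (8) implies
$$\mathrm E\|S_N\|_A^2=o(N),\qquad\frac1N\sum_j\mathrm E\|g_j-\bar g\|_\mu^2\to0. \tag{10}$$
By Lemma 2 and (10), the last term in (9) is $o_p(\sqrt N)$.

The variables $Z_j^\dagger$ are independent and identically distributed with mean $u(\tau_0)$. The differences $Z_j^\circ-Z_j^\dagger$ are martingale differences, and
$$\mathrm E(Z_j^\circ-Z_j^\dagger)^2\le C\,\mathrm E\int(g_j-\bar g)^2\,d(\mu+\nu).$$
The average of the right-hand side over $j$ tends to zero, by (10), the bound $|g_j-\bar g|\le2$, and $\nu\ll\mu$. Hence $\hat u=N^{-1}\sum_jZ_j^\dagger+o_p(N^{-1/2})$, and the central limit theorem applies.

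Finally, (7) gives $(\hat\omega-\omega)(x)^2\le\|\hat\omega-\omega\|_A^2K_A(x)$. Thus
$$\mathrm E'(Z_j-Z_j^\circ)^2\le4\gamma\|\hat\omega-\omega\|_A^2,$$
and the right-hand side tends to zero in probability. It follows that $N^{-1}\sum_j(Z_j-Z_j^\dagger)^2\to0$ in probability, so $\hat\sigma^2\to\sigma^2$. □

## 6. Comparison with Conditional Performance

Every replication supplies a draw of the background stream into which a customer would be injected. No replication supplies a draw of the stream surrounding a natural arrival at exactly $\tau_0$. That law must be learned from nearby arrivals, and this determines the rate for $v(\tau_0)$.

Let $\bar V(\tau_0)$ be the $k$nn estimator of Lin et al. (2018), the average output of the $k$ pooled arrivals nearest to $\tau_0$. If there are fewer than $k$ arrivals, we count the missing outputs as zero.

**Theorem 4.** (a) *With $k=\lceil n^{2/3}\rceil$, we have $\mathrm E[\bar V(\tau_0)-v(\tau_0)]^2\le Cn^{-2/3}$ for every $f\in\mathcal A$ and every system in $\mathcal S$.*

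(b) *Let the system be known to be an initially empty single-server loss system with unit-rate exponential service, and let $Y$ indicate blocking. Let $\beta\ge1$ be an integer, and restrict $\mathcal A$ to those $\theta$ whose derivatives of order at most $\beta$ in each variable are bounded by $L$. Then every estimator of $v(\tau_0)$ has worst-case RMSE at least $c_\beta n^{-\beta/(2\beta+1)}$, where $c_\beta>0$ does not depend on $n$.*

Taking $\beta=1$ gives the last column of Table 1 and shows that $k$nn is rate optimal for conditional performance over $\mathcal A$ and $\mathcal S$.

**Proof.** (a) Let $U=[\tau_0-c_0,\tau_0+c_0]$ and $G=\lambda v$. By (4), $c\le\lambda\le C$ on $U$. We first show that $v$ is Lipschitz on $U$. Let $\tau,\tau+s\in U$ with $s>0$, and write $\xi=\zeta\cup\tau$. Time invariance gives
$$|G(\tau+s)-G(\tau)|\le\int|f(\xi+s)-f(\xi)|\,d\zeta ,$$
and the same bound holds for $\lambda$.

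If exactly one of $\xi$ and $\xi+s$ lies in $(0,T)$, then $\zeta\subset(-T,T)$ has a point in $(-s,0]\cup[T-s,T)$. By (4), such $\zeta$ contribute at most $Cs$. If both streams lie in $(0,T)$, then (3) gives
$$|f(\xi+s)-f(\xi)|\le C^{M+1}\big[s+(t_1+s)^{r-1}-t_1^{r-1}\big].$$
The bracket is at most $Cs$ when $t_1=\tau$, and its integral over $t_1\in(0,T)$ is also at most $Cs$. Integrating over the remaining points and summing over $M$ again gives $Cs$. Thus $G$, $\lambda$, and $v$ have Lipschitz constants at most $C$ on $U$.

Because $\mathrm E\bar V(\tau_0)^2\le1$, it suffices to consider large $n$. Choose $w$ so that $n\int_{\tau_0-w}^{\tau_0+w}\lambda=k$. Then $w\le Ck/n\le c_0$. Let $B$ be the number of pooled arrivals within $w$ of $\tau_0$, and let $W$ be the sum of their outputs. Then $\mathrm EB=k$ and $|\mathrm EW/k-v(\tau_0)|\le Cw$.

By Poisson domination and (2), the contribution of one replication to $B$ or $W$ has second moment at most $Cw$. Hence both variances are at most $Ck$. The arrivals in the window and the $k$ nearest neighbors form nested sets, whose sizes differ by at most $|B-k|$. Conditioning on all arrival times and using (2),
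$$\mathrm E[k\bar V(\tau_0)-W]^2\le\mathrm E(B-k)^2\le Ck .$$
The mean squared error is therefore at most $C(1/k+w^2)\le Cn^{-2/3}$.

(b) Constants may now also depend on $\beta$. Let $\psi$ be smooth and supported in $[-1,1]$, with $0\le\psi\le1=\psi(0)$. Set $w=n^{-1/(2\beta+1)}$. We compare the arrival law having $\theta=0$ with the one having $\theta_2=0$ and
$$\theta_1(\mathbf t_l)=c_1w^\beta\,t_{l-1}\,\psi\big((t_l-\tau_0)/w\big).$$
Both belong to the restricted class if $c_1\le1$ is small. Let $H$ refer to the second law, and let $B_w$ count the arrivals within $w$ of $\tau_0$. Then $0\le H\le c_1Tw^\beta B_w$.

The system is the same under both laws, so the outputs add nothing to the divergence. Writing $\mathrm E_0$ for expectation under $\theta=0$, Poisson domination bounds the divergence by
$$n\big(\log\mathrm E_0e^H-\mathrm E_0H\big)\le n\,\mathrm E_0[H^2e^H]\le Cc_1^2nw^{2\beta+1}=Cc_1^2 .$$
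Fix $c_1$ so that this is at most $1/4$.

Let $\mathrm E_*$ denote expectation under $\theta=0$ conditional on an arrival at $\tau_0$. The two values of $v(\tau_0)$ are $\mathrm E_*g$ and $\mathrm E_*[ge^H]/\mathrm E_*e^H$. Let $X$ be the time of the preceding arrival, with $X=0$ if there is none. The arrival at $\tau_0$ contributes $c_1w^\beta X$ to $H$. By Poisson domination, the other arrivals contribute $O(w^{\beta+1})$ in mean, and $\mathrm E_*[H^2e^H]=O(w^{2\beta})$. The two values therefore differ by
$$c_1w^\beta\,\mathrm{Cov}_*(g,X)+O(w^{\beta+1}).$$
The server is busy immediately after any arrival, so $g=e^{X-\tau_0}1\{X>0\}$. This is a strictly increasing function of the nondegenerate variable $X$, so the covariance is positive. Le Cam's method gives the bound for large $n$. It extends to all $n$ because minimax risk is nonincreasing in $n$. □

**Remark 2.** The two lower bounds have different sources. Theorem 2 holds with the arrival law known and reflects ignorance of the system. Theorem 4(b) holds with the system known and reflects ignorance of the arrival law.

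## 7. Poisson Arrivals

If arrivals are Poisson with rate $\lambda$, then $f(\zeta\cup\tau)=\lambda(\tau)f(\zeta)$, so $u=v$. Algorithm 1 then estimates the original target of Lin et al. (2018). The next result identifies how much smoothness the unknown rate needs, and it gives conditions under which the error does not grow with traffic volume. In this section, constants depend only on $(\beta,L,T,\tau_0)$.

**Theorem 5.** *Suppose that arrivals are Poisson with unknown rate $\lambda$ and that the system is an unknown member of $\mathcal S$.*

(a) *If $\log\lambda$ has $\beta$-Hölder norm at most $L$, for a known $\beta\in(1/2,1]$, then a version of Algorithm 1 estimates $v(\tau_0)$ with RMSE at most $Cn^{-1/2}$.*

(b) *If $0<\beta<1/2$, then every estimator has worst-case RMSE at least $cn^{-2\beta/(2\beta+1)}$ over the corresponding class. In particular, the rate $n^{-1/2}$ is unattainable.*

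(c) *Suppose that $\lambda=m\lambda_0$ for a known $m\ge1$, and that $\log\lambda_0$ and its first two derivatives are bounded by $L$. Then a version of Algorithm 1 has RMSE at most $Cn^{-1/2}$, with $C$ independent of $m$.*

**Proof.** Lemma 2 and Theorem 1 use the arrival law only through Lemma 1. For (a) and (c), it therefore suffices to verify that lemma. We take $\delta=0$, $\rho_n=n^{-1/2}$, and $\Psi(\xi)=\sum_{t\in\xi}\kappa_t$ for a suitable kernel $\kappa$ on $[0,T]$. The proof of Lemma 1(b) is unchanged, and $u_\delta=v(\tau_0)$.

(a) Let $f_0=1$ and $\alpha=(\beta+1/2)/2$. Let $\kappa$ be the Matérn kernel whose RKHS is the Sobolev space of order $\alpha$. Because $1/2<\alpha<\beta$, the standard embeddings show that $\theta=\log\lambda$ has norm at most $C$ and that $\|\kappa_t-\kappa_{t+s}\|\le C|s|^{\alpha-1/2}$. Taking $h=(|\zeta|+1)^{-1/(\alpha-1/2)}$ gives $\|\Phi\|\le C$. The proof of Lemma 1(c) applies with $r=1$, because $1/h$ still grows polynomially in $|\zeta|$.

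(b) We use a mixture construction of the type in Robins et al. (2009). Divide $(0,\tau_0)$ into $J=\lceil n^{2/(2\beta+1)}\rceil\ge n$ equal cells. Let $\psi\ne0$ be smooth and supported inside $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_q$ be $\psi$ with its argument rescaled to cell $q$. For independent fair signs $\eta_q$, put
$$\psi_\eta=\sum_q\eta_q\psi_q,\qquad\lambda=1+\epsilon\psi_\eta,\qquad\epsilon=c_1J^{-\beta}.$$
For small $c_1\le1/2$, every such rate is in the class.

Define two systems, labeled $+$ and $-$. In a stream with exactly two arrivals, the second output is a sign with mean $\pm\psi_\eta(\tau_0-t_2+t_1)$. All other outputs are zero. These systems satisfy (2), and for every $\eta$,
$$v(\tau_0)=\pm e^{-T}\int_0^{\tau_0}\psi_\eta\lambda=\pm\epsilon\,e^{-T}\tau_0\int_0^1\psi^2 .$$

The arrival data have the same law under the two mixtures. Given these data, the $\eta_q$ are independent. Their means $b_q$ satisfy $|b_q|\le N_q\operatorname{artanh}\epsilon\le2\epsilon N_q$, where $N_q$ counts the pooled arrivals in cell $q$.

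Say that a two-arrival replication *selects* the cell, if any, containing $\tau_0-t_2+t_1$. The outputs are generated by one common mechanism from the signs $\pm\eta_q$ of the selected cells. Signs with means $b$ and $-b$ have squared Hellinger distance at most $2b^2$. This distance is subadditive over independent coordinates and does not increase under a common mechanism. Hence the squared distance between the mixtures is at most
$$8\epsilon^2\,\mathrm E\sum_{q\text{ selected}}N_q^2 .$$

Consider the cell selected by a given replication. The other replications put a Poisson number of arrivals in it, with mean at most $n\tau_0/J$. The replication itself puts at most two there. It does so only if $|t_2-\tau_0|$ or $|2t_2-t_1-\tau_0|$ is at most $\tau_0/J$, which has probability at most $C/J$. The squared distance is thus at most $C\epsilon^2n^2/J\le Cc_1^2$. Le Cam's method with small $c_1$ gives the claim.

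(c) Take $f_0(\xi)=m^{|\xi|}$, $\theta=\log\lambda_0$, $h=1/(|\zeta|+1)$, and
$$\kappa(t,t')=(1+|t-t'|)e^{-|t-t'|}.$$
The RKHS of this kernel is the second-order Sobolev space, so $\|\theta\|\le C$. Also, $\|\kappa_t-\kappa_{t+s}\|\le|s|$, so $\|\Phi\|\le2$.

It remains to bound $\mathrm EF^2$ uniformly in $m$. In a stream of $M$ arrivals, only customers within $1/M$ of $\tau_0$ have $a>0$. Applying the Cauchy–Schwarz inequality to those customers alone improves (5) to
$$\mathrm EF^2\le C\,\mathrm E[(1+B')a(x^*)],$$
where $B'$ counts the points of $\zeta$ within $2h$ of $\tau_0$. Given $|\zeta|$, this count is binomial with mean at most $C$, so $\mathrm E(1+B')^3\le C$. By (6),
$$a(x^*)\le\frac{|\zeta|+1}m+\frac2{mz_-+m(T-z_+)}.$$
After truncation at $mc_0\ge c_0$, the variables $mz_-$ and $m(T-z_+)$ are independent, with densities at most $C$ below the truncation point. Hence $\mathrm E\,a(x^*)^{3/2}\le C$. Hölder's inequality gives $\mathrm EF^2\le C$. □

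## 8. Conclusions

For time-invariant systems satisfying (2) and arrival laws of the form (3), injected performance can be estimated from natural arrivals alone. Its minimax rate depends only on how rarely arrivals occur close together, and it is the usual Monte Carlo rate when $r<2$. Over the same model, conditional performance has rate $n^{-1/3}$, and $k$nn is rate optimal for it.

These results have limits. They assume exogenous arrivals and a known exponent $r$, and they exclude staffing schedules tied to the clock. The rates are worst case, so a particular system may allow more. Except in Theorem 5(c), the constants may grow rapidly with the expected number of arrivals, and we have not studied Algorithm 1 empirically. Adapting to unknown $r$ and obtaining volume-free constants for non-Poisson arrivals remain open.
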